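# Peak-Demand Pricing under Thresholding Policies: A Short Proof by Raising the Peak Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** Almahmoud, Crandall, Elbassioni, Nguyen and Roozbehani showed how to compute prices that minimize the peak demand of consumers who follow threshold policies. For $K$ periods and a constant maximum deadline $N$, their runtime is linear in the number of consumers, plus $O(K\log K)$. Their proof uses a minimax path in a graph whose size is exponential in $N$. We prove the same guarantee with no graph: start from the lowest prices, keep raising the price of the busiest period, and return the best prices seen. Optimality takes one paragraph. At most $K(N-1)$ raises occur, so the proof also shows that the problem is solvable in polynomial time when $N$ is not constant.

## I. Introduction

A power system must be built for its busiest hour, so a provider gains by moving flexible consumption away from that hour. In a smart grid, it can do this by varying the price over time. The difficulty is that a consumer who is turned away by a high price returns later, and may create a new peak.

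Almahmoud et al. [1] studied this problem for consumers who wait until the price is at most a threshold that rises as their deadline approaches. Their main exact result, Theorem V.1 of [1], computes peak-minimizing prices in expected time

$$
O\Big(K\sum_{t=1}^{N}\sum_{s=0}^{N-t}\alpha_{s+t}+K\log K\Big). \tag{1}
$$

Here $K$ is the horizon, $N$ is the maximum deadline, assumed constant, and $\alpha_1,\dots,\alpha_N$ are the arrival rates.

In this work, we give a simpler proof of this guarantee by using a simpler algorithm. It rests on one observation: *raising the prices of other periods cannot reduce the load of a given period.* An overloaded period can therefore be relieved, among higher price vectors, only by raising its own price.

Section II reviews earlier work, Section III states the model, and Section IV contains the algorithm and its complete proof.

## II. Literature Review

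### A. Pricing under Threshold Policies

M. Ohannessian et al. [2] modeled the price response of deadline-constrained loads by threshold policies. Z. Almahmoud et al. [1] used a version of this model to study peak-demand minimization and the matching of demand to supply. Their proof of Theorem V.1 builds a layered graph whose vertices are blocks of $N-1$ consecutive prices, and identifies its paths with price vectors. It then invokes the correctness of a minimax form of Dijkstra's algorithm, counts the vertices and edges, and applies the Fibonacci-heap bound. We know of no other proof.

I. Lobel [3] gave a dynamic program for consumers who buy as soon as the price is at most a fixed valuation. O. Bilenne and F. Meunier [4] solved a capacitated time-slot pricing problem by a path computation. Both works maximize revenue, under consumer models different from the one here.

### B. Ascending Prices and Bottleneck Problems

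The principle behind our algorithm is classical. A. Kelso and V. Crawford [5], and G. Demange, D. Gale and M. Sotomayor [6], reach market equilibria by raising the prices of overdemanded goods. Our observation above is a form of the gross-substitutes property of [5]. V. Garg [7] treats such procedures in general: a coordinate is advanced when no feasible vector above the current one leaves it unchanged.

Repeatedly acting on the worst element and keeping the best solution seen is also a known scheme. It appears in the smallest-last ordering of D. Matula and L. Beck [8], and D. Eppstein [9] formalizes it for monotone bottleneck problems.

### C. Our Contribution

We show that peak-demand pricing has this monotone structure, which to our knowledge had not been noticed. This removes the graph, the path algorithm and the assumption that $N$ is constant. The proof uses no result from the works above, and its only tool is a binary heap.

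Theorem V.1 of [1] is worded in terms of its authors' algorithm. So that this wording is covered too, Appendix A verifies that algorithm directly. Appendix B gives a brief proof of the uniform-pricing bound of [1]. The appendices condense known arguments, and Section IV does not depend on them.

## III. System Model

### A. Problem Formulation

There are periods $k=1,\dots,K$, thresholds $\tau_1\ge\dots\ge\tau_N$, and $M$ consumers. Consumer $j$ has a demand $d_j\ge0$, an arrival period $a_j\in\{1,\dots,K\}$, and a last period $b_j$. Her *deadline* is $b_j-a_j+1\in\{1,\dots,N\}$, and her *time to go* in period $k$ is $b_j-k+1$.

Given prices $\lambda=(\lambda_1,\dots,\lambda_K)$, she consumes all of $d_j$ in the first period $k\in[a_j,b_j]$ with

$$
\lambda_k\le\tau_{b_j-k+1}.
$$

As in [1], a consumer who is still waiting after period $K$ adds no load within the horizon. Let $u(k,\lambda)$ be the total demand consumed in period $k$. The objective is to minimize the peak

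$$
P(\lambda)=\max_{1\le k\le K}u(k,\lambda).
$$

### B. Assumptions

Prices are at most $\tau_1$, so no deadline is missed. Rounding a price up to the nearest threshold changes no consumer's decision. We may therefore take all prices from $T=\{\tau_1,\dots,\tau_N\}$, as [1] does.

The consumers are known in advance, $K\ge2$, and arithmetic operations have unit cost. For expected values, the numbers $A_n(k)$ of arrivals in period $k$ with deadline $n$ are independent Poisson variables with means $\alpha_n$.

## IV. Optimal Algorithm

### A. Algorithm Description

Algorithm 1 starts from the lowest prices and raises one price by one step in each iteration.

> **Algorithm 1: Raise-the-Peak**
>
> 1. Set $\lambda=(\tau_N,\dots,\tau_N)$.
> 2. Choose any period $k$ with $u(k,\lambda)=P(\lambda)$.
> 3. If $\lambda_k<\tau_1$, raise $\lambda_k$ to the next larger value in $T$ and go to step 2.
> 4. Return a vector of least peak among all those visited.

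**Theorem IV.1.** *On every instance, Algorithm 1 returns prices that minimize the peak demand, in time $O(M+KN(N+\log K))$. In particular, for constant $N$ its expected runtime is bounded by (1).*

**Proof.** *Optimality.* Let $\lambda^*\in T^K$ be optimal, and suppose that no visited vector is optimal. Initially $\lambda\le\lambda^*$ in every coordinate. Consider an iteration that starts with $\lambda\le\lambda^*$, and let $k$ be the chosen period. If $\lambda_k=\lambda_k^*$, then everyone who consumes in period $k$ under $\lambda$ also does so under $\lambda^*$: the earlier prices, which she refused, are no lower, and the price she accepted is the same. This gives

$$
P(\lambda)=u(k,\lambda)\le u(k,\lambda^*)\le P(\lambda^*),
$$

contrary to our supposition. Hence $\lambda_k<\lambda_k^*\le\tau_1$. So step 3 raises $\lambda_k$, and the next iteration again starts with $\lambda\le\lambda^*$. The algorithm therefore never stops. This is impossible, since each price can be raised at most $N-1$ times.

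*Runtime.* Keep the $K$ loads in a binary max-heap. Also keep a table whose entry $w(k,t)$ is the demand consumed in period $k$ by consumers with time to go $t$. At the initial prices everyone consumes on arrival, so both are built in time $O(M+KN)$.

Raising $\lambda_k$ from a value $p$ displaces exactly the consumers in the entries $w(k,t)$ with $\tau_t=p$. The consumers in one entry have the same last period, so they move together. They join $w(k+s,t-s)$ for the least $s\ge1$ with $\lambda_{k+s}\le\tau_{t-s}$, unless the horizon ends first. Finding $s<t$ and updating the table and the heap takes time $O(N+\log K)$. Since prices only rise, each of the $KN$ entries is displaced at most once. For step 4, log the raises and the peaks, and replay the log up to the least peak. The total time is $O(M+KN(N+\log K))$.

Finally, $E[M]=K\sum_{t=1}^N\alpha_t$, which is the $s=0$ part of the first term of (1). ∎

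### B. An Example

Let $K=4$, $N=2$ and $\tau_1>\tau_2$. Take six consumers $(a_j,b_j,d_j)$:

$$
(1,1,4),\ (1,2,2),\ (2,2,2),\ (2,3,3),\ (3,4,2),\ (4,4,4).
$$

The algorithm visits the following vectors.

| Prices | Loads | Peak |
|---|---|---|
| $(\tau_2,\tau_2,\tau_2,\tau_2)$ | $(6,5,2,4)$ | 6 |
| $(\tau_1,\tau_2,\tau_2,\tau_2)$ | $(4,7,2,4)$ | 7 |
| $(\tau_1,\tau_1,\tau_2,\tau_2)$ | $(4,4,5,4)$ | **5** |
| $(\tau_1,\tau_1,\tau_1,\tau_2)$ | $(4,4,3,6)$ | 6 |
| $(\tau_1,\tau_1,\tau_1,\tau_1)$ | $(4,4,3,6)$ | 6 |

The peak gets worse both before and after the optimum is reached. This is why step 3 does not test for improvement, and why step 4 returns the best vector rather than the last.

### C. Improvement over the Graph Method

The graph of [1] has $N^N$ edges between consecutive layers, and this factor is hidden in the constant of (1). Algorithm 1 stores $O(KN)$ numbers. For $K=24$ and $N=15$, the graph has about $4.76\times10^{18}$ vertices and edges [1, Table I], whereas Algorithm 1 makes at most 336 raises.

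Both pricing problems are described in [1] as hard in general, but the hardness proof there concerns only the matching of demand to supply. Theorem IV.1 shows that peak-demand minimization takes time polynomial in $M$, $K$ and $N$.

### D. Drawbacks

Like the graph method, Algorithm 1 must know the consumers beforehand. It also relies on the objective penalizing only high loads. Given supplies $S(k)$, the same proof minimizes the largest excess $\max_k\,(u(k,\lambda)-S(k))$ if step 2 picks a period of largest excess. It does not apply to the mean squared error between demand and supply.

## V. Conclusion

We proved that peak-minimizing prices under threshold policies are found by repeatedly raising the price of a peak period. Until an optimum is visited, no raise can overshoot an optimal price vector. This recovers the optimality and runtime guarantee of Almahmoud et al., and reduces the dependence on the maximum deadline from exponential to quadratic.

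## Appendix

Here we assume $K\ge N$, as the corresponding arguments in [1] implicitly do.

### A. The Modified Dijkstra Algorithm

Let $N\ge2$, since otherwise there is only one price vector. The graph of [1] has a copy of $T^{N-1}$ as layer $k$, for $k=N-1,\dots,K$. For $k\ge N$, each block $(\lambda_{k-N+1},\dots,\lambda_k)\in T^N$ gives an edge of weight $u(k,\lambda)$ from its prefix in layer $k-1$ to its suffix in layer $k$. The block determines this weight, because everyone present in period $k$ arrived within it. A source is joined to the first layer with weights $\max_{k<N}u(k,\lambda)$, and the last layer is joined to a sink with weights $0$.

The *cost* of a path is its largest weight. The modified algorithm is Dijkstra's algorithm with $\max$ in place of $+$.

**Theorem A.1** ([1, Theorem V.1]). *The modified Dijkstra algorithm returns optimal prices. For constant $N$, its expected runtime is bounded by (1).*

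**Proof.** Source–sink paths spell out exactly the price vectors, and the cost of each is its peak. Fix an optimal path, and let $c(v)$ be the cost of its prefix ending at $v$. Every finite label $\ell(v)$ is the cost of a stored path, so it suffices to show that each $v$ on the optimal path is extracted with $\ell(v)\le c(v)$.

Use induction on the order of extraction. Just before $v$ is extracted, let $v'$ be the first unextracted vertex on the path. Either $v'$ is the source, or its predecessor has been extracted and their edge relaxed. In both cases $\ell(v)\le\ell(v')\le c(v')\le c(v)$.

For constant $N$, the graph has size $O(K)$. Summing the demands by arrival and deadline takes time $O(M+K)$, after which each weight takes constant time. With a heap, the total is $O(M+K\log K)$, whose expectation is bounded by (1). ∎

With sums in place of maxima, and $(u(k,\lambda)-S(k))^2/K$ in place of $u(k,\lambda)$, the same proof gives [1, Theorem V.2] on matching demand to supply.

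### B. Uniform Pricing

**Theorem A.2** ([1, Theorem IV.5]). *Suppose that all demands equal $d>0$ and all $\alpha_n>0$. The expected peak under any uniform price in $T$, divided by the expected optimal peak, is at most*

$$
\max_{1\le n\le N}\frac{E[\max_k A_n(k)]}{E[\min_k A_n(k)]}.
$$

**Proof.** Under a uniform price, the time a consumer waits depends only on her deadline $n$. Each period thus serves at most one arrival group for each $n$, and the peak is at most $d\sum_n\max_kA_n(k)$.

Now take any $\lambda\in T^K$. Let $m\le N$ be the first period with $\lambda_m\le\tau_{N-m+1}$, which exists because $\lambda_N\le\tau_1$. For $n\le N-m+1$, the $A_n(m)$ new arrivals consume in period $m$. For larger $n$, the $A_n(N-n+1)$ consumers who arrived in period $N-n+1<m$ have last period $N$. By the choice of $m$, they also consume in period $m$. Hence $P(\lambda)\ge d\sum_n\min_kA_n(k)$.

Take expectations in both bounds, and use $\sum_n p_n/\sum_n q_n\le\max_n p_n/q_n$ for positive $q_n$. ∎
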